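# Nearest Neighbors for Bounding the Wasserstein Error of Stochastic Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Lifting generates the next state of a physical system with a map that interpolates randomly labeled transitions. The main theorem of Berman, Blickhan, and Peherstorfer (2026) bounds the Wasserstein-2 error of this map in terms of a uniform Lipschitz constant. We give a short proof that uses nothing about the Wasserstein distance except its definition. The Lipschitz inequality between two training samples holds almost surely, so it also holds between a training sample and a test sample. Each generated state is therefore close to its own test state, and one nearest-neighbor estimate finishes the proof. The assumptions are unchanged, the constant is halved, and the dependence on the number of test samples disappears.

## 1 Overview

A one-step generator for a time-dependent system turns a current state and a random input into a next state. Stochastic Lifting (Berman et al., 2026) builds such a generator by regression. Every observed transition $(x_t,x_{t+1})$ receives an independent label $\xi_t$, and a map $F$ is fitted so that $F(x_t,\xi_t)=x_{t+1}$ on the training data.

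The main guarantee for the method is Proposition 3.1 of that work. If $F$ interpolates $M$ training samples and has a deterministic Lipschitz bound $L_F$, then

$$
\mathbb E\,W_2(\hat\rho_{t+1},\tilde\rho_{t+1})^2\le C\,(1+L_F^2)\,\min(M,\tilde M)^{-2/\alpha}. \tag{1}
$$

Here $\hat\rho_{t+1}$ and $\tilde\rho_{t+1}$ are the empirical measures of the generated and the true next states on $\tilde M$ test samples. The constants $C$ and $\alpha$ are defined in Section 2.1. The original proof, which is the only earlier one known to us, connects the two measures through a chain of four transport problems.

**The Lipschitz inequality passes from training data to test data.** Write a sample as $(z,y)$, with input $z=(x_t,\xi_t)$ and output $y=x_{t+1}$. Because $F$ interpolates, two training samples satisfy $\|y_1-y_2\|\le L_F\|z_1-z_2\|$ almost surely. The map $F$ does not appear in this inequality. It is a property of the sampling law, and so it holds for any two independent samples.

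**Nearest neighbors replace the chain of transports.** Consequently, the generated state $F(z)$ and the true state $y$ of a test sample both lie within $L_F\|z-z_j\|$ of each training output $y_j$. We choose the nearest training input $z_j$. Its mean squared distance from $z$ is at most the cost of transporting the input law to the training inputs, and that cost is bounded by assumption.

**Regime and scope.** We prove (1) under the original assumptions, for all $M,\tilde M\ge1$ and all label laws they allow. The proof also shows how strong these assumptions are: for $M\ge2$, they force deterministic transitions. We therefore add a version in which the Lipschitz bound holds only on an event, which admits stochastic transitions. Neither supplement is needed to prove (1).

**Summary of contributions**

**(1)** Prove a stronger form of (1) without optimal couplings, pushforward estimates, or the triangle inequality for $W_2$.

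**(2)** Obtain the two refinements of (1) for residual maps by substitution, with the constant stated by Berman et al.

**(3)** Show what the uniform Lipschitz assumption implies about the dynamics, and extend the argument to Lipschitz bounds that hold with high probability.

## 2 Setup and Problem Formulation

### 2.1 Setup

Fix a time $t$ and let $\mathcal X=[0,1]^n$. A transition $(x_t,x_{t+1})\in\mathcal X\times\mathcal X$ has law $\pi_t$, with marginals $\rho_t$ and $\rho_{t+1}$. Its label $\xi_t\in\mathbb R^d$ is independent of it and has law $\nu$. A *sample* is the pair formed by the input $z=(x_t,\xi_t)$ and the output $y=x_{t+1}$. The input has law $\eta_t=\rho_t\otimes\nu$.

All norms are Euclidean, and

$$
W_2(\mu,\mu')^2=\inf_\gamma\int\|u-u'\|^2\,\mathrm d\gamma(u,u'),
$$

where $\gamma$ ranges over the couplings of $\mu$ and $\mu'$. We write $\mu^N$ for the empirical measure of $N$ independent draws from $\mu$.

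In this notation, the assumptions of Berman et al. (2026, Appendix A.2) are the following.

- **(A1)** The training samples $(z_j,y_j)_{j=1}^M$ and the test samples $(\tilde z_i,\tilde y_i)_{i=1}^{\tilde M}$ are mutually independent, and each has the law just described.
- **(A2)** Second moments are finite.
- **(A3)** The learned map $F:\mathcal X\times\mathbb R^d\to\mathcal X$ satisfies $F(z_j)=y_j$ for $j=1,\dots,M$ and $\operatorname{Lip}(F)\le L_F$. The number $L_F$ is deterministic and does not depend on the training set.
- **(A4)** For some positive $C_{\rm in},C_{\rm out},\alpha_{\rm in},\alpha_{\rm out}$ and all $N\ge1$,

$$
\mathbb E\,W_2(\eta_t,\eta_t^N)^2\le C_{\rm in}N^{-2/\alpha_{\rm in}},\qquad
\mathbb E\,W_2(\rho_{t+1},\rho_{t+1}^N)^2\le C_{\rm out}N^{-2/\alpha_{\rm out}}.
$$

The map $F$ may depend on the training data in any measurable way, including on data from other times. We need (A3) only almost surely. The original proof uses it in the same sense when it takes $L_F^2$ out of the expectation.

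The quantities in (1) are $\alpha=\max(\alpha_{\rm in},\alpha_{\rm out})$, $C=8\max(C_{\rm in},C_{\rm out})$, and

$$
\hat\rho_{t+1}=\frac1{\tilde M}\sum_{i=1}^{\tilde M}\delta_{F(\tilde z_i)},\qquad
\tilde\rho_{t+1}=\frac1{\tilde M}\sum_{i=1}^{\tilde M}\delta_{\tilde y_i}.
$$

Expectations are over both training and test data.

### 2.2 Challenges of comparing generated and true states

**Interpolation says nothing directly about test outputs.** Assumption (A3) mentions only training samples, and no regularity of the true transition law is assumed. There is thus no evident reason for $F(\tilde z_i)$ to be close to $\tilde y_i$.

**Comparing measures takes four transports.** Berman et al. compare the two collections of states without using their pairing. Their proof follows the chain

$$
\hat\rho_{t+1}\;\longrightarrow\;F_\sharp\eta_t\;\longrightarrow\;\frac1M\sum_{j=1}^M\delta_{y_j}\;\longrightarrow\;\rho_{t+1}\;\longrightarrow\;\tilde\rho_{t+1}.
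$$

The first two links are estimated in input space, through a lemma that pushes an optimal coupling forward under $F$. Joining the links takes three applications of the triangle inequality for $W_2$, whose standard proof glues couplings together. Each link then needs a rate from (A4). For each of the two refinements, the coupling computation is repeated.

### 2.3 Literature review

*Nearest neighbors and Lipschitz interpolation.* Comparing a test point with its nearest training point is classical (Cover and Hart, 1967). So is the fact that two $L$-Lipschitz functions that agree on a set differ by at most $2L$ times the distance to that set; see, for example, the proof of Corollary 1.4 in Hanin (2021). Raginsky and Recht (2026, Theorem 1) bound the test error of an interpolant by comparing it with an interpolant of training and test data together, an idea they trace to Golomb and Weinberger. These interpolation bounds assume a target function or a joint interpolant. Our observation is that (A1) and (A3) already supply the required inequality between training and test data.

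*Quantization and transport.* The mean squared distance to a finite set is a lower bound on the cost of transport to any measure on that set. See Canas and Rosasco (2012, Lemmas 3.1 and 3.2), who credit Pollard (1982), among others, for the connection. We include the one-line argument.

*Interpolation of noisy data.* Bubeck and Sellke (2021) and Wu et al. (2022) prove lower bounds on the Lipschitz constant of functions that fit noisy data. Our Proposition 3.3 is an elementary statement in the same spirit. The count behind Proposition 3.4 is a standard leave-one-out device, used for example by Calafiore and Campi (2005) for sampled constraints.

## 3 The Nearest-Neighbor Argument

### 3.1 Wasserstein-2 bound from the paired error

We compare each generated state with the true next state of the same test sample. The resulting *paired error* is

$$
\mathcal E=\frac1{\tilde M}\sum_{i=1}^{\tilde M}\|F(\tilde z_i)-\tilde y_i\|^2 .
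$$

**Proposition 3.1.** *Under (A1)–(A4), for all $M,\tilde M\ge1$,*

$$
\mathbb E\,W_2(\hat\rho_{t+1},\tilde\rho_{t+1})^2\;\le\;\mathbb E\,\mathcal E\;\le\;\frac C2\,\max(1,L_F^2)\,M^{-2/\alpha}. \tag{2}
$$

*In particular, (1) holds.*

Appendix A.1 contains the entire proof. For $M\ge2$, it uses one Euclidean triangle inequality and one instance of (A4).

The refinements for residual maps now follow by inserting a Lipschitz constant.

**Corollary 3.2.** *Assume (A1)–(A4) and let $\mathrm dt,\varepsilon\ge0$. Suppose that one of the following holds, where $L_R,L_b,L_\sigma$ are deterministic Lipschitz bounds for $R,b,\sigma$:*

1. *$F(x,\xi)=x+\mathrm dt\,R(x,\xi)$ and $K=1+\mathrm dt^2L_R^2$;*
2. *$F(x,\xi)=x+\mathrm dt\,b(x)+\varepsilon\sigma(\xi)$ and $K=1+\mathrm dt^2L_b^2+\varepsilon^2L_\sigma^2$.*

*Then*

$$
\mathbb E\,W_2(\hat\rho_{t+1},\tilde\rho_{t+1})^2\le CK\,M^{-2/\alpha}\le CK\,\min(M,\tilde M)^{-2/\alpha}.
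$$

The proof is in Appendix A.2. Berman et al. state these bounds with the same factor $CK$. Tracking the constants in their computation gives $16KC_{\rm in}+8C_{\rm out}$ in the first case and $24KC_{\rm in}+8C_{\rm out}$ in the second. The corollary confirms the smaller, stated value.

### 3.2 Lipschitz bounds that hold on an event

**A uniform bound constrains the dynamics.** The next statement concerns the assumptions of (1), and so applies however (1) is proved.

**Proposition 3.3.** *If (A1) and (A3) hold with $M\ge2$, then the support of $\pi_t$ is the graph of an $L_F$-Lipschitz function on a subset of $\mathcal X$. In particular, $x_{t+1}$ is almost surely a function of $x_t$.*

The reason is that two independent labels are arbitrarily close with positive probability, in every dimension; see Appendix A.3.

**The argument extends to stochastic transitions.** For such transitions, a fixed Lipschitz bound must be allowed to fail on some training sets. The inequality between training samples then still passes to a test sample, except on an event of probability at most $2/(M+1)$.

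**Proposition 3.4.** *Assume (A1), (A2), and (A4). Let $F$ take values in $\mathcal X$, let $L$ be deterministic, and let $G$ be an event on which $F$ interpolates the training samples and is $L$-Lipschitz. Then*

$$
\mathbb E\big[\mathbf 1_G\,W_2(\hat\rho_{t+1},\tilde\rho_{t+1})^2\big]\le\mathbb E[\mathbf 1_G\,\mathcal E]\le4L^2C_{\rm in}M^{-2/\alpha_{\rm in}}+\frac{2n}{M+1}. \tag{3}
$$

*If the label variance $v=\mathbb E\|\xi_t-\mathbb E\xi_t\|^2$ satisfies $2vL^2\ge n$, the right-hand side is at most $CL^2M^{-2/\alpha}$.*

The proof is in Appendix A.4. The last condition covers the high-probability Lipschitz bound of Berman et al. (2026, Proposition 3.3). There the labels are uniform on the unit sphere, so $v=1$, and the bound $L$ is at least $\sqrt{n/2}$. In that regime, the nearest-neighbor argument gives (1) restricted to $G$, with the original constant.

## 4 Conclusions and Limitations

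*Conclusions.* The Wasserstein bound for Stochastic Lifting follows from a nearest-neighbor estimate, because test samples inherit the Lipschitz inequality from training samples. This removes the chain of transports from the proof. It also gives a stronger conclusion, which controls the paired error and does not depend on the size of the test set.

*Limitations.* (a) The rates in (A4) are hypotheses, as they are in the original theorem. (b) If the Lipschitz bound holds only on an event and $2vL^2<n$, we retain the additive term in (3). This case lies outside the stated theorem, but the original argument adapts to it without that term, for the Wasserstein error alone. (c) For a map trained independently of the test data, $\mathbb E\,\mathcal E$ is at least the mean conditional variance of $x_{t+1}$ given $x_t$. Our argument therefore cannot certify distributional accuracy below that noise level.

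## A Proofs

### A.1 Proof of the Wasserstein-2 bound

*Proof of Proposition 3.1.* Pairing $F(\tilde z_i)$ with $\tilde y_i$ defines a coupling, so $W_2(\hat\rho_{t+1},\tilde\rho_{t+1})^2\le\mathcal E$. It remains to bound $\mathbb E\|F(z)-y\|^2$ for each test sample $(z,y)$.

Every coupling of $\eta_t$ with $\frac1M\sum_j\delta_{z_j}$ moves all mass to the points $z_j$, so it costs at least $\int\min_j\|u-z_j\|^2\,\mathrm d\eta_t(u)$. Since $z\sim\eta_t$ is independent of these points, (A4) gives

$$
\mathbb E\min_j\|z-z_j\|^2\le C_{\rm in}M^{-2/\alpha_{\rm in}}. \tag{4}
$$

By (A3) and the Euclidean triangle inequality, for every $j$,

$$
\|F(z)-y\|\le L_F\|z-z_j\|+\|y-y_j\|. \tag{5}
$$

Let $M\ge2$. By (A3), $\|y_1-y_2\|\le L_F\|z_1-z_2\|$ almost surely. By (A1), the pair $((z,y),(z_j,y_j))$ has the same law as $((z_1,y_1),(z_2,y_2))$. Hence, almost surely, $\|y-y_j\|\le L_F\|z-z_j\|$ for all $j$. Inserting this in (5) and using (4) gives

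$$
\mathbb E\|F(z)-y\|^2\le4L_F^2\,\mathbb E\min_j\|z-z_j\|^2\le4L_F^2C_{\rm in}M^{-2/\alpha_{\rm in}}.
$$

If $M=1$, then $\mathbb E\|y-y_1\|^2=\mathbb E\,W_2(\rho_{t+1},\delta_{y_1})^2\le C_{\rm out}$. Squaring (5) and using (4) gives $\mathbb E\|F(z)-y\|^2\le2L_F^2C_{\rm in}+2C_{\rm out}$.

Since $C_{\rm in},C_{\rm out}\le C/8$ and $\alpha_{\rm in}\le\alpha$, both cases give (2). ∎

### A.2 Proof of the bounds for residual maps

*Proof of Corollary 3.2.* In the first case, $\operatorname{Lip}(F)^2\le(1+\mathrm dt\,L_R)^2\le2K$. In the second,

$$
\|F(x,\xi)-F(x',\xi')\|\le(1+\mathrm dt\,L_b)\|x-x'\|+\varepsilon L_\sigma\|\xi-\xi'\|,
$$

so Cauchy–Schwarz gives $\operatorname{Lip}(F)^2\le(1+\mathrm dt\,L_b)^2+\varepsilon^2L_\sigma^2\le2K$. In both cases, apply (2) with $L_F^2=2K\ge1$. ∎

### A.3 Proof that a uniform bound forces deterministic transitions

*Proof of Proposition 3.3.* The set of tuples $(x,y,\xi,x',y',\xi')$ satisfying

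$$
\|y-y'\|^2\le L_F^2\big(\|x-x'\|^2+\|\xi-\xi'\|^2\big)
$$

is closed. By (A1) and (A3), applied to the first two training samples, it has full measure under $(\pi_t\otimes\nu)^{\otimes2}$. It therefore contains the support of that measure, which is $(\operatorname{supp}\pi_t\times\operatorname{supp}\nu)^2$. Choosing $\xi=\xi'\in\operatorname{supp}\nu$ gives $\|y-y'\|\le L_F\|x-x'\|$ for all $(x,y),(x',y')\in\operatorname{supp}\pi_t$, which is the claim. ∎

### A.4 Proof of the bound on an event

*Proof of Proposition 3.4.* The first inequality in (3) follows from the same pairing as in Appendix A.1. For the second, fix a test sample and denote it by $(z_0,y_0)$. Call a pair $\{j,k\}\subset\{0,\dots,M\}$ *bad* if $\|y_j-y_k\|>L\|z_j-z_k\|$. Let $B_k$ be the event that a bad pair exists and that every bad pair contains $k$.

A pair has two elements, so at most two of $B_0,\dots,B_M$ occur at once. By (A1), these events are equally likely. Thus $\mathbb P(B_0)\le2/(M+1)$.

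On $G$, no pair of training indices is bad. On $G\setminus B_0$, there is therefore no bad pair at all, and (5), with $L$ in place of $L_F$, gives $\|F(z_0)-y_0\|\le2L\min_{j\ge1}\|z_0-z_j\|$. Since $\mathcal X$ has diameter $\sqrt n$,

$$
\mathbf 1_G\|F(z_0)-y_0\|^2\le4L^2\min_{j\ge1}\|z_0-z_j\|^2+n\,\mathbf 1_{B_0}.
$$

Take expectations, apply (4), which does not use (A3), and average over the test samples. This proves (3).

For the last claim, Jensen's inequality shows that the cost of any coupling is at least the squared distance between the means of its marginals. Keeping only the label coordinates, with $\xi_j$ the label in $z_j$, we obtain

$$
\frac vM=\mathbb E\Big\|\frac1M\sum_{j=1}^M\xi_j-\mathbb E\xi_1\Big\|^2\le\mathbb E\,W_2(\eta_t,\eta_t^M)^2\le C_{\rm in}M^{-2/\alpha_{\rm in}}.
$$

If $2vL^2\ge n$, then $2n/(M+1)\le4L^2v/M\le4L^2C_{\rm in}M^{-2/\alpha_{\rm in}}$. The right-hand side of (3) is then at most $8L^2C_{\rm in}M^{-2/\alpha_{\rm in}}\le CL^2M^{-2/\alpha}$. ∎
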